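# On the uniform truncation error of the Karhunen-Loève expansion with bounded random variables

Claude

*Autonomous unpublished manuscript*

**Abstract**

In this work, we determine the Karhunen-Loève truncation error, uniformly in the random parameter, for functions $\kappa\in L^2(\Omega,H^s(D))$ whose normalized Karhunen-Loève variables are uniformly bounded. Here $D\subset\mathbb R^d$ is a bounded Lipschitz domain. We show that $\kappa\in L^\infty(\Omega,H^\tau(D))$ with $\tau=2s^2/(2s+d)$, and that $\tau$ cannot be increased. This leads to a critical smoothness $s_*=\frac{1+\sqrt5}{2}\cdot\frac d2$. Uniform ellipticity of $\kappa$ is guaranteed to pass to all sufficiently long truncations if and only if $s\ge s_*$. For elliptic PDEs with coefficient $\kappa$, the exponent in the operator norm estimate of Griebel and Li is optimal if and only if $s\le s_*$, and we find the optimal one for $s>s_*$. For bounded source terms on smooth domains with $d\ge2$, we also find the best exponent that is valid for all ellipticity bounds. It is discontinuous at $s_*$. In the plane, it jumps from $0$ to $s/2$ when $s$ reaches the golden ratio.

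**Keywords:** Karhunen-Loève approximation, lower bounds, uniform ellipticity, PDEs with random coefficient

## 1 Introduction

Many numerical methods for PDEs with a random coefficient $\kappa(y,x)$ start from its singular value decomposition (SVD), or Karhunen-Loève (KL) expansion,
$$\kappa(y,x)=\sum_{n\ge1}\sqrt{\lambda_n}\,\phi_n(x)\psi_n(y),\tag{1.1}$$
and replace $\kappa$ by the sum $\kappa_M$ of the first $M$ terms. This truncation is optimal in the mean square sense. The PDE, however, has to be solved for each $y$, so one wants error bounds that are uniform in $y$.

Let us review what is known. For $\kappa\in L^2(\Omega,H^s(D))$, Griebel and Li [10] obtained $\lambda_n=\mathcal O(n^{-1-2s/d})$ and the sharp mean square error $\mathcal O(M^{-s/d})$. They applied this to $-\nabla\cdot(\kappa\nabla u)=f$, assuming that the $\psi_n$ are uniformly bounded and that both $\kappa$ and $\kappa_M$ are uniformly elliptic. Their Theorem 4.2 bounds the $H^1$-error of the solution, uniformly in $y$, by
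$$C\,M^{-\frac{2s}{dp}}\,\|f\|_{W^{-1,q}(D)},\qquad \frac1p+\frac1q=\frac12,\tag{1.2}$$
where $q>2$ lies below the Meyers exponent. This rate can be far smaller than $s/d$, and no matching lower bound was given.

Estimates in the maximum norm are usually derived from bounds on the individual eigenfunctions, see [17] and, for Gaussian fields, [2, 9, 11]. In the present setting, the interpolation argument of [2, 9] gives $\|\phi_n\|_{L^\infty(D)}\lesssim\lambda_n^{-d/(4s)}$, and hence uniform convergence for $s>(1+\sqrt2)d/2$. Convergence of the SVD in stronger norms is also studied in [1, 12, 18]. We are not aware of sharp uniform estimates under the hypotheses of [10].

In this article, we give such estimates. They involve the numbers
$$\tau=\frac{2s^2}{2s+d},\qquad \sigma=\frac sd-\frac12-\frac d{4s},\qquad s_*=\frac{1+\sqrt5}{4}\,d .\tag{1.3}$$
The quantities $\tau-d/2$, $\sigma$ and $s-s_*$ all have the same sign. Table 1 summarizes the results, and the theorems also treat $s=s_*$.

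*Table 1: Results that are uniform in $y$, for $\kappa\in L^2(\Omega,H^s(D))$ with uniformly bounded $\psi_n$. The last two rows assume that $\kappa$ and $\kappa_M$ are uniformly elliptic. The last row also assumes that $d\geq2$ and that $\partial D$ is smooth.*

| quantity | known | this article, $s<s_*$ | this article, $s>s_*$ |
|---|---|---|---|
| $L^\infty$-error of $\kappa_M$ | $\mathcal O(M^{\frac12-\sigma})$ if $\sigma>\frac12$ | can be unbounded | $o(M^{-\sigma})$ |
| ellipticity of $\kappa_M$ for large $M$ | assumed in [10] | can fail for elliptic $\kappa$ | inherited from $\kappa$ |
| $H^1$-error, $f\in W^{-1,q}$ as in (1.2) | $\mathcal O(M^{-\frac{2s}{dp}})$ | $o(M^{-\frac{2s}{dp}})$ | $o(M^{-\frac{2s}{dp}-(1-\frac2p)\sigma})$ |
| $H^1$-error, $f\in L^\infty$ | $\mathcal O(M^{-\frac{2s}{dp}})$ | $\mathcal O(M^{-(\frac{s-1}d-\frac1{2s})_+})$ | $\mathcal O(M^{-\frac sd})$ |

The exponents in the last two columns are optimal, even for independent, uniformly distributed KL variables. In the last row and for $s<s_*$, this means optimal among the exponents that do not depend on the ellipticity bounds.

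The reason for the golden ratio is as follows. A sum of $N$ terms of (1.1) with indices of order $N$ has $L^2$-norm $\mathcal O(N^{-s/d})$. For exceptional $y$, its $H^s$-norm can be of order $N^{1/2}$. These two bounds allow a bump of height one precisely when $(2s/d)^2\le 2s/d+1$. Our examples build such bumps from orthogonal modes. For the source term $f=1$, we use them to assemble a self-similar system of perforated insulating plates.

Section 2 contains the assumptions and tools. In Section 3 we prove upper and lower bounds for the coefficient, and in Section 4 for the PDE. Section 5 closes with some remarks.

## 2 Preliminaries

Let $(\Omega,\Sigma,\mathcal P)$ be a probability space, let $D\subset\mathbb R^d$ be a bounded Lipschitz domain and let $s>0$. In (1.1), the $\lambda_n$ are positive and nonincreasing, and $\{\phi_n\}$ and $\{\psi_n\}$ are orthonormal in $L^2(D)$ and $L^2(\Omega)$, respectively. We work with the hypotheses of [10, Section 4].

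**Assumption 2.1** (Regularity and bounded variables). *We have $\kappa\in L^2(\Omega,H^s(D))$, and there is $\theta<\infty$ with $|\psi_n|\le\theta$ almost surely for all $n$.*

**Assumption 2.2** (Uniform ellipticity). *There are $0<\alpha<\beta$ such that $\kappa$ and, for all sufficiently large $M$, also $\kappa_M$ take values in $[\alpha,\beta]$ almost everywhere.*

We write $\|\cdot\|_p$ for the norm of $L^p(D)$, $|v|_1=\|\nabla v\|_2$, and $\|\cdot\|_{\infty,X}$ for the norm of $L^\infty(\Omega,X)$. The space $V=H_0^1(D)$ carries the norm $|\cdot|_1$. Constants in $\lesssim$, $\gtrsim$ and $\approx$ do not depend on $y$ or on running indices such as $M$, $n$ and $j$. The length scale that belongs to $m$ modes is
$$h(m)=m^{-\frac1d-\frac1{2s}},\qquad\text{so that}\qquad h(m)^\tau=m^{-\frac sd},\quad h(m)^{\tau-s}=m^{\frac12},\quad h(m)^{\tau-\frac d2}=m^{-\sigma}.\tag{2.1}$$

We recall three standard inequalities. Let $0<r<s$, and let $(h_j)$ be a decreasing geometric sequence of positive numbers. The $J$-method for $H^r=(L^2,H^s)_{r/s,2}$ [3, Chapters 3 and 6] gives
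$$\Big\|\sum_jv_j\Big\|_{H^r}^2\lesssim\sum_jh_j^{-2r}\big(\|v_j\|_2^2+h_j^{2s}\|v_j\|_{H^s}^2\big),\tag{2.2}$$
where the constant depends on the sequence only through its ratio. For $s>d/2$, Agmon's inequality reads
$$\|v\|_\infty\lesssim\|v\|_2^{1-\frac d{2s}}\|v\|_{H^s}^{\frac d{2s}}.\tag{2.3}$$
Finally, fix $\eta\in C_c^\infty(\mathbb R^d)$ and let $0<h\le1$. If $v$ is a linear combination of disjointly supported translates of $\eta(\cdot/h)$, then scaling and interpolation give
$$\|v\|_{H^s(\mathbb R^d)}\lesssim h^{-s}\|v\|_{L^2(\mathbb R^d)}.\tag{2.4}$$

The next lemma is the main estimate of [10] in summed form. We include its short proof.

**Lemma 2.1.** *If $\kappa\in L^2(\Omega,H^s(D))$, then*
$$\sum_n\lambda_n\big(n^{2s/d}+\|\phi_n\|_{H^s}^2\big)\lesssim\|\kappa\|^2_{L^2(\Omega,H^s(D))}.$$

*Proof.* Since $\sqrt{\lambda_n}\phi_n=\int_\Omega\kappa\psi_n\,\mathrm d\mathcal P$, Bessel's inequality bounds $\sum_n\lambda_n\|\phi_n\|^2_{H^s}$. The eigenvalues $\nu_n$ of the $H^s$ inner product relative to that of $L^2$ satisfy $\nu_n\gtrsim n^{2s/d}$, because the embedding has approximation numbers $\mathcal O(n^{-s/d})$ [7]. Ky Fan's principle gives $\sum_{n\le m}\nu_n\le\sum_{n\le m}\|\phi_n\|_{H^s}^2$ for all $m$. As $\lambda_n$ is nonincreasing, summation by parts yields $\sum_n\lambda_n\nu_n\le\sum_n\lambda_n\|\phi_n\|_{H^s}^2$. □

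## 3 Uniform KL truncation error

### 3.1 Upper bounds

For $2\le p\le\infty$, we set
$$R_p=\frac{2s}{dp}+\Big(1-\frac2p\Big)\max\{\sigma,0\}.$$

**Theorem 3.1.** *Let Assumption 2.1 hold.*

*(i) We have $\kappa\in L^\infty(\Omega,H^\tau(D))$, and $\|\kappa-\kappa_M\|_{\infty,H^r}=o\big(M^{-\frac sd(1-\frac r\tau)}\big)$ for $0\le r\le\tau$.*

*(ii) If $s>s_*$, then $\|\kappa-\kappa_M\|_{\infty,L^\infty}=o(M^{-\sigma})$.*

*(iii) If Assumption 2.2 holds as well, then $\|\kappa-\kappa_M\|_{\infty,L^p}=o(M^{-R_p})$ for $2\le p<\infty$.*

*Proof.* For a set $I$ of indices, let
$$v_I=\sum_{n\in I}\sqrt{\lambda_n}\psi_n(y)\phi_n,\qquad t_I^2=\sum_{n\in I}\lambda_n\big(n^{2s/d}+\|\phi_n\|_{H^s}^2\big).$$
By Lemma 2.1, $t_{(M,\infty)}\to0$. Let $I\subset(m,2m]$. We use orthogonality in $L^2$, and the triangle and Cauchy-Schwarz inequalities in $H^s$. With (2.1), this gives for almost every $y$
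$$\|v_I\|_2\le\theta\,t_I\,h(m)^\tau,\qquad\|v_I\|_{H^s}\le\theta\,t_I\,h(m)^{\tau-s}.\tag{3.1}$$

Split $(M,\infty)$ into the blocks $(2^jM,2^{j+1}M]$, $j\ge0$. For $0<r\le\tau$, inequality (2.2) with $h_j=h(2^jM)$ yields
$$\|\kappa-\kappa_M\|_{\infty,H^r}\lesssim\theta\,t_{(M,\infty)}\,h(M)^{\tau-r}.$$
For $r=0$, the same bound follows from orthogonality. Since $\kappa_1\in L^\infty(\Omega,H^s(D))$, we obtain (i).

If $s>s_*$, then (2.3) and (3.1) give $\|v_I\|_\infty\lesssim\theta t_Im^{-\sigma}$ with $\sigma>0$. Summing over the blocks proves (ii). Assertion (iii) follows from $\|v\|_p\le\|v\|_2^{2/p}\|v\|_\infty^{1-2/p}$. Here we bound the last factor by (ii) if $s>s_*$, and by Assumption 2.2 otherwise. □

### 3.2 Fields with prescribed realizations

To reverse these estimates, we write a given function as the sum of many orthogonal functions of equal norm, which then serve as KL modes.

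Fix open balls $B$ and $B'$ whose closures are disjoint subsets of $D$. Take an orthonormal basis of $L^2(\mathbb R^d)$ consisting of compactly supported $C^{\lceil s\rceil}$ wavelets [6]. Let $e_1,e_2,\dots$ be the wavelets supported in $B'$, ordered by increasing level. They have mean zero. On each sufficiently high level $l$ there are $\approx2^{dl}$ of them, with boundedly overlapping supports. Hence
$$\|e_n\|_{H^s}\lesssim n^{s/d},\qquad\sum_{n\le m}|e_n(x)|\lesssim m^{1/2}.\tag{3.2}$$

Let $G_1,G_2,\ldots\in C_c^\infty(B)$ be nonzero, mutually orthogonal and of mean zero, and let each point lie in at most two of their supports. Given positive integers $N_j$, we put $L_0=0$ and
$$L_j=N_1+\dots+N_j,\quad I_j=\{L_{j-1}+1,\dots,L_j\},\quad h_j=h(N_j),\quad\mu_j=\|G_j\|_2^2/N_j .$$
For $n\in I_j$, we define
$$g_n=\frac{G_j}{N_j}+\sqrt{\mu_j}\Big(e_n-\frac1{N_j}\sum_{m\in I_j}e_m\Big).$$
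Let $y_n$ be centered, uncorrelated random variables with $|y_n|\le1$ and common variance $\theta^{-2}$. For $0<\delta\le\frac12$, we set
$$\kappa(y,x)=1+\sum_{n\ge1}\gamma_ny_ng_n(x),\qquad\gamma_n=1+\delta2^{-n}.\tag{3.3}$$
The factors $\gamma_n$ serve to make the eigenvalues simple, so that $\kappa_M$ is unambiguous.

**Lemma 3.1.** *There is $c_0\in(0,1]$, depending only on $D$ and the wavelets, with the following property. Suppose that $L_j\le4N_j$, that $\mu_j$ is nonincreasing, and that*
$$\|G_j\|_{H^s}\lesssim h_j^{-s}\|G_j\|_2,\qquad\sum_jh_j^{-2\tau}\|G_j\|_2^2<\infty,\qquad\sum_j\|G_j\|_2\le c_0\delta.\tag{3.4}$$
*Then the following statements hold.*

*(i) We have $\sum_{n\in I_j}g_n=G_j$. Moreover, $g_n=G_j/N_j$ in $B$ for $n\in I_j$, and $\sum_n\gamma_n|g_n|\le\delta$ outside $B$.*

*(ii) The field (3.3) satisfies Assumption 2.1, its eigenvalues $\lambda_n$ are simple, and $\kappa_M=1+\sum_{n<M}\gamma_ny_ng_n$.*

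*Proof.* The two identities in (i) follow from the definition. Outside $B$, (3.2) gives
$$\sum_{n\in I_j}|g_n|\le2\sqrt{\mu_j}\sum_{n\in I_j}|e_n|\lesssim\sqrt{\mu_jL_j}\le2\|G_j\|_2 .$$
This proves (i) if $c_0$ is small.

For $m,n\in I_j$, we have
$$(g_m,g_n)=\frac{\mu_j}{N_j}+\mu_j\Big(\delta_{mn}-\frac1{N_j}\Big)=\mu_j\delta_{mn}.$$
Functions from different blocks are orthogonal, and all $g_n$ have mean zero. Thus (3.3) is an SVD, with $\psi_1=1$ and $\psi_{n+1}=\theta y_n$. Its eigenvalues are $|D|$ and $\theta^{-2}\gamma_n^2\mu_j$, $n\in I_j$. They decrease strictly if $4c_0^2<|D|$. Finally, (3.2), (3.4) and (2.1) yield
$$\sum_{n\in I_j}\|g_n\|_{H^s}^2\lesssim N_j^{-1}\|G_j\|_{H^s}^2+N_j^{2s/d}\|G_j\|_2^2\lesssim h_j^{-2\tau}\|G_j\|_2^2 .$$
Since the $y_n$ are uncorrelated, it follows that $\kappa\in L^2(\Omega,H^s(D))$. □

We call a field as in Lemma 3.1 a *uniform model* if the $y_n$ are the coordinates of $\Omega=[-1,1]^{\mathbb N}$ with the uniform product measure, the $G_j$ have disjoint supports, and $(1+\delta)\sup_j\|G_j\|_\infty<1$. A uniform model satisfies Assumption 2.1 with $\theta=\sqrt3$, and it satisfies Assumption 2.2 for all $M$.

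For a uniform model, $y\mapsto\kappa(y,\cdot)\in L^2(D)$ is continuous by dominated convergence. The $H^r$- and $L^p$-norms of $\kappa$ and $\kappa-\kappa_M$ are therefore lower semicontinuous in $y$. Since $\mathcal P$ has full support, their essential suprema equal their suprema. A lower bound may thus be checked at a single point $y$.

### 3.3 Sharpness and loss of ellipticity

In this subsection, we fix disjoint open cubes $Q_1,Q_2,\ldots\subset B$. We also fix $\eta=\partial_1\eta_0$ with $\eta_0\in C_c^\infty((0,1)^d)$, such that $|\eta|\le1$ and $\eta=1$ on some ball $E$.

**Theorem 3.2.** *Let $0<\delta\le\frac12$, and let $\omega_M>0$ tend to zero. There are a uniform model with $|\kappa-1|,|\kappa_M-1|\le\delta$ and integers $M_j\to\infty$ such that, for $M=M_j$,*
$$\|\kappa-\kappa_M\|_{\infty,H^r}\gtrsim\omega_MM^{-\frac sd(1-\frac r\tau)}\quad(0\le r\le\tau),\qquad\|\kappa-\kappa_M\|_{\infty,L^p}\gtrsim\omega_MM^{-R_p}\quad(2\le p\le\infty).$$
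*Moreover, $\kappa\notin L^\infty(\Omega,H^r(D))$ for every $r>\tau$.*

*Proof.* Let $\varepsilon_j=c_0\delta2^{-j}$. For even integers $N_j\ge2N_{j-1}$, define
$$K_j=\lceil h_j^{2\tau-d}\rceil,\qquad V_j=K_jh_j^d\approx h_j^{\min\{d,2\tau\}},\qquad b_j=\varepsilon_jh_j^\tau V_j^{-1/2}\le\varepsilon_j.$$
Choose $N_j$ so large that $h_j\le2^{-j^2}$, that $\omega_M\le\varepsilon_j$ for $M\ge N_j/2$, and that $Q_j$ contains $K_j$ disjoint cubes $x_{j,i}+h_j(0,1)^d$. Set
$$G_j=b_j\sum_{i=1}^{K_j}\eta\Big(\frac{\cdot-x_{j,i}}{h_j}\Big).$$
Then
$$\|G_j\|_2=\varepsilon_jh_j^\tau\|\eta\|_{L^2},\qquad\|G_j\|_p\approx b_jV_j^{1/p}\approx\varepsilon_jN_j^{-R_p}.\tag{3.5}$$
Together with (2.4), this verifies the hypotheses of Lemma 3.1. We obtain a uniform model with $\sum_n\gamma_n|g_n|\le\delta$.

Let $M_j=L_j-N_j/2+1\approx N_j$. Define $y^j\in\Omega$ by $y^j_n=1/\gamma_n$ for $M_j\le n\le L_j$, and $y^j_n=0$ otherwise. Then
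$$\kappa_{M_j}(y^j,\cdot)=1\ \text{ in }D,\qquad\kappa(y^j,\cdot)=1+\tfrac12G_j\ \text{ outside }B'.\tag{3.6}$$
The $L^p$-bound follows from (3.5).

Since $\eta=\partial_1\eta_0$, we have $\|G_j\|_{H^{-1}(\mathbb R^d)}\lesssim h_j\|G_j\|_2$. We use the inequality $\|v\|_{L^2}^{1+r}\le\|v\|_{H^{-1}}^r\|v\|_{H^r}$ on $\mathbb R^d$, together with a fixed cutoff in $C_c^\infty(D\setminus\overline{B'})$ that equals one on $B$. For every $r\ge0$, this gives
$$\|\kappa(y^j,\cdot)-1\|_{H^r(D)}\gtrsim\|G_j\|_{H^r(\mathbb R^d)}\gtrsim\varepsilon_jh_j^{\tau-r}.$$
This is the $H^r$-bound. For $r>\tau$, the right-hand side tends to infinity. □

Next we decide when the ellipticity of $\kappa_M$, which is Assumption 4.3 of [10], is redundant.

**Theorem 3.3.** *(i) Let $s\ge s_*$, let Assumption 2.1 hold and let $\alpha\le\kappa\le\beta$. Then $\alpha-o(1)\le\kappa_M\le\beta+o(1)$ almost everywhere, with $o(1)$ independent of $(y,x)$.*

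*(ii) Let $s<s_*$ and $0<\delta\le\frac12$. There is a field satisfying Assumption 2.1 with $\theta=1$, with simple eigenvalues and with $|\kappa-1|\le4\delta$, such that*
$$\liminf_{M\to\infty}\ \operatorname*{ess\,inf}_{\Omega\times D}\kappa_M=-\infty .$$

*Proof.* (i) By Theorem 3.1 (ii), only $s=s_*$ remains, where $\tau=d/2$. Fix $0<a<\min\{1,s-d/2\}$ and split $(1,M]$ into dyadic blocks. Sobolev embedding and interpolation in (3.1) give, uniformly in $y$,
$$\|\kappa_M\|_{C^{0,a}}\lesssim\|\kappa_M\|_{H^{d/2+a}}\lesssim1+\sum_{2^j<M}t_{(2^j,\infty)}h(2^j)^{-a}=o\big(h(M)^{-a}\big).$$
For $x\in D$, let $U$ be the intersection of $D$ with the ball of radius $h(M)$ about $x$. Then $|U|\gtrsim h(M)^d$, and Theorem 3.1 (i) yields
$$\Big|\kappa_M(y,x)-\frac1{|U|}\int_U\kappa(y,\cdot)\Big|\le h(M)^a\|\kappa_M\|_{C^{0,a}}+|U|^{-\frac12}\|\kappa-\kappa_M\|_2=o(1).$$
The average lies in $[\alpha,\beta]$, which proves (i).

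(ii) Let $N_{2j-1}=N_{2j}=n_j=4^{m_j}$ with increasing integers $m_j$. Let $K_j=\lceil j^2/\delta^2\rceil$. Place $K_j+1$ disjointly supported translates $\eta_{j,0},\dots,\eta_{j,K_j}$ of $\eta(\cdot/h(n_j))$ in $Q_j$, and set
$$S_j=j\,\eta_{j,0},\qquad F_j=jK_j^{-1/2}\sum_{i=1}^{K_j}\eta_{j,i},\qquad G_{2j-1}=F_j-S_j,\qquad G_{2j}=F_j+S_j .$$
Since $\|F_j\|_2=\|S_j\|_2$, the functions $G_{2j-1}$ and $G_{2j}$ are orthogonal. Their common norm is $\approx j\,h(n_j)^{d/2}$, and $\tau<d/2$. Hence, if $m_j$ grows fast enough, the translates fit into $Q_j$, the hypotheses of Lemma 3.1 hold, and $j\le\delta\sqrt{n_j}$.

We now choose dependent variables. On the group $\Gamma_j=\mathbb F_2^{m_j}\times\mathbb F_2^{m_j}\times\mathbb F_2$, let $Z(a,b,c)=(-1)^{a\cdot b+c}$. This is a balanced version of the standard bent function [16]. Summing first over $a$, we find for every character $X$ of $\Gamma_j$
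$$\Big|\sum_{\Gamma_j}ZX\Big|\le2^{m_j+1}=2\sqrt{n_j}.\tag{3.7}$$
The function $Z$ takes each of its two values $n_j$ times, so we may identify $I_{2j-1}$ with $\{Z=-1\}$ and $I_{2j}$ with $\{Z=1\}$. For $n\in I_{2j-1}\cup I_{2j}$, put $y_n=\xi_jX_j(n)$. Here the signs $\xi_j$ and the characters $X_j$ are uniformly distributed and all independent. Then the $y_n$ are centered and uncorrelated, and $|y_n|=1$.

On the support of $F_j$, we have $|\kappa-1|\le4\|F_j\|_\infty\le4\delta$. On the support of $S_j$, (3.7) gives
$$|\kappa-1|=\frac{|S_j|}{n_j}\Big|\sum_{n\in I_{2j-1}\cup I_{2j}}Z(n)\gamma_ny_n\Big|\le\frac j{n_j}\big(2\sqrt{n_j}+\delta\big)\le3\delta .$$
Elsewhere, $|\kappa-1|\le\delta$. On the other hand, the event that $\xi_j=1$ and $X_j\equiv1$ has positive probability. On this event and for $M=L_{2j-1}+1$, we have $\kappa_M\le1-j$ on the ball where $\eta_{j,0}=1$. □

**Remark 3.1.** Dependence is essential in (ii). If the $y_n$ in (3.3) are independent, then $\kappa_M$ is a conditional expectation of $\kappa$ and inherits its bounds.

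## 4 Application to elliptic PDEs with random coefficient

For a coefficient $a:D\to[\alpha,\beta]$ and $f\in H^{-1}(D)$, let $u_a\in V$ solve $-\nabla\cdot(a\nabla u_a)=f$. We write $u$ and $u_M$ for the solutions with coefficients $\kappa(y,\cdot)$ and $\kappa_M(y,\cdot)$. For two coefficients $a$ and $b$, we have
$$\int_Db\,\nabla(u_b-u_a)\cdot\nabla w=\int_D(a-b)\nabla u_a\cdot\nabla w\qquad\text{for all }w\in V.$$
This gives the usual perturbation bounds (cf. [4, 10])
$$\frac1{\beta|w|_1}\Big|\int_D(a-b)\nabla u_a\cdot\nabla w\Big|\le|u_a-u_b|_1\le\frac1\alpha\|(a-b)\nabla u_a\|_2,\qquad0\ne w\in V.\tag{4.1}$$
For a uniform model, (4.1) and dominated convergence show that $u$ and $u_M$ depend continuously on $y$. So lower bounds may again be checked at single points.

### 4.1 Case (a): $f\in W^{-1,q}(D)$

Let $2<q<\infty$ and $1/p+1/q=1/2$. These exponents are called $p_2$ and $p_1$ in [10]. We denote by $W^{-1,q}(D)$ the dual of $W_0^{1,q/(q-1)}(D)$. By Meyers' theorem [13, 4], there is $P>2$, depending on $D$ and $\beta/\alpha$, such that $\|\nabla u_a\|_q\lesssim\|f\|_{W^{-1,q}}$ for $2<q<P$, uniformly in $a$. The estimate (1.2) concerns the operator norm error
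$$\mathcal E_q(M)=\sup\big\{\|u-u_M\|_{\infty,V}:\|f\|_{W^{-1,q}(D)}\le1\big\}.$$

**Theorem 4.1.** *(i) Let Assumptions 2.1 and 2.2 hold and let $2<q<P$. Then $\mathcal E_q(M)=o(M^{-R_p})$.*

*(ii) For the uniform model of Theorem 3.2 and every $2<q<\infty$, we have $\mathcal E_q(M_j)\gtrsim\omega_{M_j}M_j^{-R_p}$.*

*Proof.* Assertion (i) follows from (4.1), Hölder's inequality, Meyers' theorem and Theorem 3.1 (iii).

For (ii), fix $0\ne w_0\in C_c^\infty(E)$. Let $w=\sum_iw_0((\cdot-x_{j,i})/h_j)$ and $f=-\Delta w$. Then $\|f\|_{W^{-1,q}}\lesssim\|\nabla w\|_q$. By (3.6), $u_{M_j}(y^j)=w$, and $\kappa(y^j,\cdot)-1=b_j/2$ on the support of $w$. Thus (4.1) gives
$$|u(y^j)-u_{M_j}(y^j)|_1\ge\frac{b_j}{2\beta}\|\nabla w\|_2\approx b_jV_j^{1/p}\|\nabla w\|_q,$$
and (3.5) completes the proof. □

Since $R_p=2s/(dp)$ exactly when $s\le s_*$, the exponent in (1.2) is optimal in this range and in no other. This remains true when $\beta/\alpha$ is arbitrarily close to one.

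### 4.2 Case (b): $f\in L^\infty(D)$

The lower bound in Theorem 4.1 uses rough source terms. We now show that for $s<s_*$ a loss occurs even for $f=1$. In this subsection, $d\ge2$ and $\partial D$ is smooth. We set
$$R_*=\begin{cases}\max\big\{\frac{s-1}d-\frac1{2s},\,0\big\},&s<s_*,\\[2pt] \frac sd,&s\ge s_*.\end{cases}$$

**Theorem 4.2.** *Let Assumptions 2.1 and 2.2 hold and let $f\in L^\infty(D)$. If $s\ne s_*$, then $\|u-u_M\|_{\infty,V}=\mathcal O(M^{-R_*})$. If $s=s_*$, this holds with any exponent smaller than $R_*$.*

*Proof.* Let $g=\kappa-\kappa_M$. By (4.1), it suffices to bound $\|g\nabla u\|_2$. We have $\|u\|_\infty\lesssim\|f\|_\infty$ by [8, Theorem 8.16].

If $s>s_*$, Theorem 3.1 (i) bounds a Hölder norm of $\kappa(y,\cdot)$ uniformly in $y$. The Schauder estimate [8, Theorems 8.33 and 8.34] then gives $\|\nabla u\|_\infty\lesssim1$. Hence $\|g\nabla u\|_2\lesssim M^{-s/d}$.

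If $s=s_*$, we use the following result [5]. For every $q<\infty$, there is $\delta_q>0$, depending also on $D$, $\alpha$ and $\beta$, with this property: if $a:\mathbb R^d\to[\alpha,\beta]$ has mean oscillation at most $\delta_q$ on all balls of radius at most $r$, then $\|\nabla u_a\|_q\le C\|f\|_\infty$, with $C$ depending on $a$ only through $\alpha$, $\beta$ and $r$.

Apply Stein's extension operator to $\kappa=\kappa_m+(\kappa-\kappa_m)$. For large fixed $m$, the second term is uniformly small in $H^{d/2}(\mathbb R^d)\hookrightarrow\mathrm{BMO}$ by Theorem 3.1 (i). The first term is Hölder continuous uniformly in $y$. Cutting the sum off at the levels $\alpha$ and $\beta$ at most doubles its mean oscillation. Hence $\|\nabla u\|_q\lesssim1$ for every $q<\infty$, and $\|g\nabla u\|_2\lesssim\|g\|_p\lesssim M^{-2s/(dp)}$ for every $p>2$.

If $s<s_*$ and $\tau\le1$, then $R_*=0$ and the energy estimate suffices. If $s<s_*$ and $\tau>1$, then $g\in H^1\cap L^\infty$, so that $g^2u\in V$. Testing with this function, as in Caccioppoli's inequality, we get
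$$\alpha\|g\nabla u\|_2^2\le\|f\|_\infty\|u\|_\infty\|g\|_2^2+2\beta\|u\|_\infty\|g\nabla u\|_2\|\nabla g\|_2 .$$
Thus $\|g\nabla u\|_2\lesssim\|g\|_{H^1}\lesssim h(M)^{\tau-1}=M^{-R_*}$. □

For the lower bound, let $f=1$, and let $u_0\in V$ solve $-\Delta u_0=1$. After a rigid motion, we may take $B$ centered at the origin with $\partial_du_0>0$ on $\overline B$. We write $x=(x',x_d)$, $\bar x=(x',-x_d)$ and $\mathbf n=(0,\dots,0,1)$.

We need coefficients whose solutions keep a large oscillation on many small cubes. Examples with a single singular point are classical [15]. The following construction iterates a perforated insulating plate, a geometry known in homogenization as the Neumann sieve [14].

**Lemma 4.1.** *Let $0<\nu<d-2$ if $d\ge3$, and let $\nu=0$ if $d=2$. There is $c_1=c_1(d)>0$ with the following property. For every sufficiently small $\rho>0$, there are an integer $k\in[2^{1-d}\rho^{-\nu},\rho^{-\nu}]$ and a function $G\in C_c^\infty(\mathbb R^d)$ with mean zero and $\max|G|=1-\rho^2$. For every sufficiently small $r_1>0$, there are moreover functions $G_j\in C_c^\infty(B)$ such that:*

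*(i) $G_j$ is a sum of $k^{j-1}$ translates of $G(\cdot/r_j)$, where $r_j=r_1\rho^{j-1}$, and all these translates, for all $j$, have disjoint supports.*

*(ii) The solutions $U_J$ for $f=1$ and the coefficients $a_J=1+\sum_{j<J}G_j$ satisfy, with a constant independent of $J$,*
$$|U_{J+1}-U_J|_1\gtrsim\Big(\frac{c_1k^{1/2}\rho^{d/2-1}}{|\log\rho|}\Big)^J.$$

*Proof.* Let $\ell=\lfloor\rho^{-\nu/(d-1)}\rfloor$ and $k=\ell^{d-1}$. Let $z_1,\dots,z_k$ be the centers of the $k$ congruent subcubes of $[-\frac12,\frac12]^{d-1}\times\{0\}$. Note that $\ell\rho\to0$ as $\rho\to0$.

Choose $\chi\in C_c^\infty((-3,3)^{d-1})$ with $|\chi|\le1$ and mean zero, such that

- $\chi(x')=0$ if $|x'-z_i'|_\infty\le3\rho$ for some $i$,
- $\chi(x')=1$ if $x'\in[-1,1]^{d-1}$ and $|x'-z_i'|_\infty\ge4\rho$ for all $i$.

There is enough room outside $[-1,1]^{d-1}$ to make the mean vanish. Let $A$ be smooth, even and nondecreasing on $[0,\infty)$, with $A=\rho^2$ on $[0,\rho/4]$ and $A=1$ on $[\rho/2,\infty)$. We set
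$$G(x)=\chi(x')\big(A(x_d)-1\big).$$

Let $\mathcal C=(-3,3)^d$ and $T=[-1,1]^{d-1}\times\{1\}$. The only cell of generation one is $r_1\mathcal C$. A cell $z+r_j\mathcal C$ of generation $j$ has the *lid* $z+r_jT$ and the $k$ disjoint children $z+r_jz_i+r_{j+1}\mathcal C$. Let $G_j$ be the sum of $G((\cdot-z)/r_j)$ over the cells of generation $j$. It vanishes on all cells of later generations, which gives (i).

Since $a_J$ is even in $x_d$, the function $v_J(x)=U_J(x)-U_J(\bar x)$ solves $\nabla\cdot(a_J\nabla v_J)=0$ in $B$. We prove (ii) in three steps.

*Step 1: The first lid.* By (4.1), $|U_J-u_0|_1\lesssim\rho^{-2}r_1^{d/2}$. The function $U_J-u_0$ is harmonic in a fixed neighborhood of $\partial B$. Hence its gradient on $\partial B$ tends to zero as $r_1\to0$, uniformly in $J$. Since $\partial_du_0>0$ on $\overline B$, for small $r_1$ we obtain $v_J\ge cx_d$ on $\partial B\cap\{x_d\ge0\}$, with $c>0$ independent of $J$.

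The maximum principle gives $v_J\ge0$ in $B\cap\{x_d>0\}$. In $B\cap\{x_d>r_1/2\}$, where $v_J$ is harmonic, it gives $v_J\ge c(x_d-r_1/2)$. So $v_J\ge m_1:=cr_1/2$ on the first lid.

*Step 2: From a cell to its children.* We claim the following. If $j<J$ and $v_J\ge m>0$ on the lid of a cell of generation $j$, then $v_J\ge c_1m/|\log\rho|$ on the lids of its children.

Rescale the cell to $\mathcal C$, and let $v$ be the rescaled function $v_J/m$. Put
$$\Pi=(-1,1)^{d-1}\times(0,1),\qquad\bar\rho=4\sqrt d\,\rho,\qquad O=\{x\in\Pi:|x-z_i|>\bar\rho\text{ for all }i\}.$$
In $O$, the coefficient equals $A(x_d)$. Consider the harmonic function
$$W_0(x)=\frac{\cosh(\frac\pi2\sqrt{d-1}\,x_d)}{\cosh(\frac\pi2\sqrt{d-1})}\prod_{i<d}\cos\frac{\pi x_i}2 .$$
On $\overline\Pi$, it satisfies $0\le W_0\le1$ and $\partial_dW_0\ge0$, and it vanishes on the lateral faces. For $|x'|_\infty\le\frac12$, it is at least some $c_W=c_W(d)\in(0,1)$. Define
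$$H(x)=\Big(\frac{\bar\rho}{|x|}\Big)^{d-2}\ \ (d\ge3),\qquad H(x)=\frac{\log(2/|x|)}{\log(2/\bar\rho)}\max_{|\xi|\le\bar\rho}W_0(\xi)\ \ (d=2),$$
and
$$W=W_0-\sum_{i=1}^kH(\cdot-z_i),\qquad\zeta(x)=\int_{x_d}^1\frac{\mathrm dt}{A(t)}\Big/\int_0^1\frac{\mathrm dt}{A(t)} .$$
Recall that $k=1$ and $z_1=0$ if $d=2$. In $O$, the function $W$ is harmonic and $\partial_dW\ge0$. Therefore
$$\nabla\cdot\big(A\nabla(W-\zeta)\big)=A'\,\partial_dW\ge0 .$$
Moreover, $W-\zeta\le1$ on $T$. On the rest of $\partial O$ we have $W-\zeta\le0$, because $W\le0$ on the lateral faces and on the spheres, and $\zeta=1$ on the bottom. The comparison principle yields $v\ge W-\zeta$ in $O$.

Let $\Lambda=2/c_W$ and $p_i=z_i+\Lambda\bar\rho\,\mathbf n$. Then $\zeta(p_i)\le4\rho$. For $d\ge3$, the lattice sum $\sum_{i'\ne i}|z_i-z_{i'}|^{2-d}$ is at most $C(d)k$. Hence
$$W(p_i)\ge c_W-\Lambda^{2-d}-C(d)k\bar\rho^{\,d-2}\ge c_W/4$$
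for small $\rho$, since $\nu<d-2$. For $d=2$, we have
$$W(p_1)\ge\frac{c_W\log\Lambda}{\log(2/\bar\rho)}-C\rho .$$
In both cases, $v(p_i)\ge c(d)/|\log\rho|$ for small $\rho$. Finally, $v$ is nonnegative and harmonic in
$$z_i+\rho\Big((-2,2)^{d-1}\times\big(\tfrac12,8\sqrt d\Lambda\big)\Big).$$
This box contains $p_i$ and the lid $z_i+\rho T$, and the configuration depends on $\rho$ only by scaling. Harnack's inequality proves the claim.

*Step 3: The last generation.* Rescale a cell of generation $J$ to $\mathcal C$, and let $U$ and $v$ be the rescaled functions $U_J$ and $v_J$. Then $v$ is harmonic, odd in $x_d$ and nonnegative for $x_d>0$. By Steps 1 and 2,
$$v(\mathbf n)\ge m_J:=m_1\big(c_1/|\log\rho|\big)^{J-1}.$$
With the Poisson kernel $\mathcal K$ of the ball of radius two, we have
$$v(x)=\int_{|\xi|=2,\ \xi_d>0}\frac{\mathcal K(x,\xi)-\mathcal K(x,\bar\xi)}{\xi_d}\;\xi_d\,v(\xi)\,\mathrm dS(\xi).$$
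The quotient and its first two $x$-derivatives are bounded for $|x|\le1$. Its $x_d$-derivative at $x=0$ is a positive constant. Hence there is $c_2=c_2(d)\in(0,1)$ such that $\partial_dv\ge c_2v(\mathbf n)\ge c_2m_J$ for $|x|\le c_2$.

For small $\rho$, the set $\{|x|<c_2,\ \chi(x')=1,\ A'(x_d)>0\}$ has nonempty interior. Fix a nonzero smooth $w_1\ge0$ with compact support in this interior, and let $w(x)=w_1(x)-w_1(\bar x)$. Since $G$ is even in $x_d$ and $v$ is harmonic,
$$-\int G\,\nabla U\cdot\nabla w=-\int G\,\nabla v\cdot\nabla w_1=\int w_1A'\,\partial_dv\gtrsim m_J .$$
Now insert the sum of the rescaled copies of $w$ over all $k^{J-1}$ cells into (4.1). The integral has modulus $\gtrsim k^{J-1}r_J^{d-2}m_J$, and the test function has norm $\approx(k^{J-1}r_J^{d-2})^{1/2}$. This proves (ii). □

We can now show the sharpness of Theorem 4.2.

**Theorem 4.3.** *Let $f=1$. For every $R>R_*$, there is a uniform model such that*
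$$\limsup_{M\to\infty}M^R\,\|u-u_M\|_{\infty,V}=\infty .$$
*For $s<s_*$, its ellipticity bounds are allowed to depend on $R$.*

*Proof.* First let $s\ge s_*$. Take the model of Theorem 3.2 with $\omega_M=1/\log(M+1)$. Here $K_j=1$, and $u_{M_j}(y^j)=u_0$. Let
$$w=-\nabla\cdot(G_j\nabla u_0)=G_j-\nabla u_0\cdot\nabla G_j,\qquad\text{so that}\qquad\int_DG_j\nabla u_0\cdot\nabla w=\|w\|_2^2 .$$
On the support of $G_j$, the gradient $\nabla u_0$ differs by $\mathcal O(h_j)$ from a constant vector of length $\gtrsim1$. Also, $\min_{|e|=1}\|e\cdot\nabla\eta\|_{L^2}>0$. For large $j$, we therefore have $\|w\|_2\gtrsim h_j^{-1}\|G_j\|_2$, while $|w|_1\lesssim h_j^{-2}\|G_j\|_2$. By (3.6), (4.1) and (3.5), the error for $M=M_j$ is $\gtrsim\|G_j\|_2\gtrsim\omega_MM^{-s/d}$.

Now let $s<s_*$, so that $\tau<d/2$. Put $\bar\tau=\max\{\tau,1\}$. Then $M^{-R_*}=h(M)^{\bar\tau-1}$. For small $\varepsilon>0$, let $\nu=d-2\bar\tau-\varepsilon$ if $d\ge3$, and $\nu=0$ if $d=2$. In both cases, Lemma 4.1 applies and $\nu<d-2\tau$. Fix $\rho$ so small that
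$$\frac{c_1k^{1/2}\rho^{d/2-1}}{|\log\rho|}\ge\rho^{\bar\tau-1+\varepsilon}$$
and that $\rho=h(N)$ for a real number $N\ge2$.

We apply Lemma 3.1 to the functions $G_j$ of Lemma 4.1, with $N_j=\lceil N^j\rceil$ and $\delta=\rho^2$. We have $L_j\le4N_j$, $h_j\approx\rho^j$ and
$$\|G_j\|_2^2=\|G\|_{L^2}^2\,r_1^d\,(k\rho^d)^{j-1}.$$
Thus $\mu_j$ is decreasing. The first condition in (3.4) follows from (2.4). The second follows from $k\rho^{d-2\tau}<1$. The third holds for small $r_1$. Since $(1+\delta)(1-\rho^2)=1-\rho^4$, we obtain a uniform model with $\alpha=\rho^4$ and $\beta=2$.

Take $y_n=1/\gamma_n$ for $n\le L_J$ and $y_n=0$ otherwise, and let $M=L_{J-1}+1\ge N^{J-1}$. By Lemma 3.1, $\kappa(y,\cdot)=a_{J+1}$ and $\kappa_M(y,\cdot)=a_J$. Consequently,
$$\|u-u_M\|_{\infty,V}\ge|U_{J+1}-U_J|_1\gtrsim\rho^{J(\bar\tau-1+\varepsilon)}\gtrsim h(M)^{\bar\tau-1+\varepsilon}=M^{-R_*-\varepsilon(\frac1d+\frac1{2s})}.$$
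The assertion follows if $\varepsilon$ is small enough. □

**Remark 4.1.** As $s$ increases to $s_*$, the exponent $R_*$ tends to $(1-2/d)\,s_*/d$, so it jumps by $2s_*/d^2$. In the plane, the proof shows a jump at fixed ellipticity bounds as well. Indeed, for $d=2$ and $1\le s<s_*$, the number $\rho$ can be chosen depending on $\varepsilon$ only. With $\alpha=\rho^4$ and $\beta=2$, no exponent larger than $\varepsilon$ is then valid for any $s\in[1,\frac{1+\sqrt5}2)$. For every $s>\frac{1+\sqrt5}2$, the exponent $s/2>0.8$ is valid.

## 5 Concluding remarks

We have shown that uniformly bounded KL variables turn mean square smoothness of order $s$ into uniform smoothness of order $2s^2/(2s+d)$, and in general no more. This order reaches $d/2$ at $s=s_*$. The same threshold decides whether the truncated coefficient must be elliptic, whether the estimate (1.2) can be improved, and, for smooth domains with $d\ge2$, whether bounded source terms always give every exponent below $s/d$.

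Some questions remain. For $s<s_*$ and bounded $f$, we have not determined the best exponent at a prescribed contrast $\beta/\alpha$, where (1.2) can be better than Theorem 4.2. We have not decided whether the arbitrarily small loss in Theorem 4.2 at $s=s_*$ is necessary. Finally, our examples are not stationary, and stationary fields may have a lower threshold.
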